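# The Price of Recourse in Black-Box Flexibility Analysis: Helly-Number Bounds for Affine Constraints and Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexibility test asks whether every realization of the uncertain parameters admits a control action that satisfies all constraints. Kudva, Tang and Paulson bounded the number of noisy simulations that suffice for this test and asked for algorithm-independent lower bounds. We answer this question for $q$ affine constraints, $d_1$ uncertain parameters in an ellipsoid, and an arbitrary compact recourse set of dimension $d_2\le\min\{d_1,q\}$. Let $H$ be the Helly number of the recourse set and let $k=\min\{H,q,d_1\}$. For unit Gaussian noise and all sufficiently small margins $\eta$, the minimax number of simulations is

$$\min\{kd_1,\ d_1\sqrt q+kq\}/\eta^2,$$

up to a factor $O(\ln^2(2d_1q))$. When $q\ge d_1$, this expression grows linearly with the number of continuous controls and doubles with each binary control, until it reaches $d_1^2/\eta^2$. The quadratic dependence on dimension in the information-gain bound is therefore unnecessary for a few continuous controls, but unavoidable with $\lceil\log_2d_1\rceil$ binary ones.

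**Key words:** Flexibility analysis, Minimax lower bounds, Helly number, Mixed-integer recourse, Linear bandits

## 1. Introduction

Process designs are fixed before operating conditions are known, while controls can be adjusted afterwards. Flexibility analysis [1] decides whether such adjustments always suffice. Linear constraints are its classical setting [2], and ellipsoidal uncertainty sets arise from Gaussian parameter models [3].

Kudva, Tang and Paulson [4] treat constraints that are available only through a noisy simulator. Their method, BoFlex, comes with an iteration bound in terms of the information gain of a kernel. For the linear kernel and a fixed number of constraints, the bound is of order $(d_1+d_2)^2/\eta^2$ up to logarithms, where $\eta$ is the margin of the test. This is also the cost of learning every constraint everywhere. They ask for algorithm-independent lower bounds that show how far their guarantees can be improved.

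Lower bounds for standard and perturbation-robust kernel optimization are given in [5, 6]. They concern finding a good point, which can be harder than estimating the optimal value [7]. In particular, Maiti, Xu and Jamieson [8] estimate the maximum of one linear function on the $d$-dimensional ball with $O(d/\eta^2)$ queries. This covers a flexibility test with one constraint and no recourse. Value estimation for one linear function is studied further in [9]. Gangrade et al. [10] test the feasibility of a linear program in $d$ variables, which is a flexibility test with no uncertain parameters. They prove bounds of $\tilde O(d^2/\eta^2)$ and $\Omega(d/\eta^2)$. These results do not describe how uncertainty and recourse interact.

In this paper, we determine that interaction for affine constraints and ellipsoidal uncertainty. We prove a lower bound for all adaptive randomized algorithms at small margins, and an upper bound that matches it up to logarithms when $d_2\le\min\{d_1,q\}$. The recourse set may be convex, discrete or neither. In this range it enters the answer only through its Helly number. Our bounds count simulations and make no claim about computing time.

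Section 2 formulates the problem and Section 3 gives background. Section 4 presents the algorithm and the results. Section 5 applies them to three kinds of recourse, and Section 6 concludes. The proofs are collected in Section 7.

## 2. Problem Formulation

The flexibility test asks for the sign of

$$\chi=\max_{\theta\in\Theta}\ \min_{z\in\mathcal Z}\ \max_{1\le j\le q}f_j(\theta,z).\tag{1}$$

The system is flexible if $\chi\le0$. The following assumptions hold throughout.

**Assumption 1.** *The set $\Theta$ is the Euclidean unit ball of $\mathbb R^{d_1}$, with $d_1\ge1$. The known set $\mathcal Z$ is nonempty and compact, and it affinely spans $\mathbb R^{d_2}$, with $d_2\ge0$.*

Affine changes of variables reduce every ellipsoid and every compact recourse set to this case.

**Assumption 2.** *The constraint vector is $f(\theta,z)=A\theta+g(z)$, where $A\in\mathbb R^{q\times d_1}$ and the affine map $g$ are unknown.*

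**Assumption 3.** *A query at $(\theta,z)\in\Theta\times\mathcal Z$ returns all $q$ values $f_j(\theta,z)$ with additive noise. The noise variables are independent, centered and $R$-sub-Gaussian.*

Let $T^\star(\eta)$ be the least query budget with which some algorithm finds the sign of $\chi$ with probability at least $2/3$ under $\mathcal N(0,R^2)$ noise. The algorithm may be adaptive and randomized. It must succeed whenever $|\chi|\ge\eta$ and the vector of all coefficients of $f$ has Euclidean norm at most $B$. Up to normalization, this is the RKHS bound of [4] for the linear kernel with an intercept and independent outputs.

## 3. Background

### 3.1. Helly Numbers

Call a finite system of affine functions $g_1,\dots,g_m$ *infeasible* if no $z\in\mathcal Z$ satisfies $g_i(z)\le0$ for all $i$. Call it *minimal* if it is infeasible and every proper subsystem is feasible. The *Helly number* $H\in\{1,2,\dots,\infty\}$ of $\mathcal Z$ is the supremum of the sizes of minimal systems.

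Minimal systems of every size $n\le d_2+1$ exist. Take the barycentric coordinates of $d_2+1$ affinely independent points of $\mathcal Z$, and add some of them together until $n$ functions remain. Hence $H\ge d_2+1$.

For convex $\mathcal Z$, Helly's theorem gives $H=d_2+1$, the size of the active sets in [2]. Helly numbers of integer and mixed-integer sets are classical [11, 12]. They also bound sample sizes in scenario optimization [13], where constraints are drawn at random and observed exactly.

### 3.2. Standard Estimates

The symbols $c$, $C$, $O(\cdot)$ and $\asymp$ involve only absolute constants. Matrix norms are operator norms. We use the following facts from [14].

- **(F1)** A product of two 1-sub-Gaussian variables has sub-exponential norm $O(1)$. An average of $m$ independent such products deviates from its mean by $O(\sqrt{u/m}+u/m)$ with probability at least $1-2e^{-u}$.
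- **(F2)** The unit sphere of $\mathbb R^n$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^n$. Restricting to a $1/2$-net loses at most a factor 2 in the norm of a linear map. A $1/4$-net does the same for a quadratic form.
- **(F3)** Let $E$ have $m$ rows and independent centered $s$-sub-Gaussian entries, and let $\Pi$ be a fixed orthogonal projection of rank $n$. Then $\|E\Pi\|=O(s\sqrt{m+n+u})$ with probability at least $1-2e^{-u}$.
- **(F4)** Let $U\in\mathbb R^{d\times p}$, with $p\le d$, have independent $\mathcal N(0,1/d)$ entries. Its singular values lie within $2\sqrt{p/d}$ of 1 with probability at least $1-2e^{-p/2}$, and $\mathbb E\|U\|^2=O(1)$.
- **(F5)** If $G\sim\mathcal N(0,I_N)$ and $u\ge0$, then $\mathbb Ee^{u\|G\|}\le e^{u\sqrt N+u^2/2}$.

We also use the Kiefer–Wolfowitz theorem [15, Theorem 21.1]. Write $\tilde z=(1,z)$. There is a distribution $\pi$ on at most $(d_2+1)^2$ points of $\mathcal Z$ such that $\tilde z^\top(\mathbb E_\pi\tilde z\tilde z^\top)^{-1}\tilde z\le d_2+1$ for all $z\in\mathcal Z$.

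## 4. Sample Complexity of the Flexibility Test

Define

$$k=\min\{H,q,d_1\},\qquad \Phi=\min\{kd_1,\ d_1\sqrt q+kq\}.\tag{2}$$

### 4.1. Reduction to Norms of Sparse Combinations

The value $\chi$ can be found without learning $A$. Let $\Delta_n$ be the set of probability vectors in $\mathbb R^q$ with at most $n$ nonzero entries, and put $r_A(\lambda)=\|A^\top\lambda\|$. Let $k'=\min\{H,q\}$. For $r:\Delta_{k'}\to[0,\infty)$, define

$$\Psi(r,g)=\max_{|S|=k'}\ \sup_{y\in\mathcal Y_S(r)}\ \min_{z\in\mathcal Z}\ \max_{j\in S}\ (y_j+g_j(z)).$$

Here $S\subseteq\{1,\dots,q\}$, and $\mathcal Y_S(r)$ consists of the $y\in\mathbb R^S$ with $\lambda^\top y\le r(\lambda)$ for all probability vectors $\lambda$ supported on $S$.

**Lemma 1.** *We have $\chi=\Psi(r_A,g)$. If $\hat r$ and $\hat g$ approximate $r_A$ and $g$ with uniform errors $e_1$ and $e_2$, then $|\Psi(\hat r,\hat g)-\chi|\le e_1+e_2$.*

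### 4.2. The Algorithm

Algorithm 1 uses two subroutines, specified in Section 7.2. SKETCH measures along random directions and extends the norm estimator of [8] to all sparse combinations at once. REFINE handles matrices with short rows. Splitting off a low-rank part first is reminiscent of Hutch++ [16].

**Algorithm 1.** Estimation of $\chi$.

1. Compute $\hat g$ by least squares from queries at $\theta=0$.
2. If $k=d_1$, estimate $A$ entrywise by $\hat A$ and set $\hat r=r_{\hat A}$.
3. Otherwise, if $\Phi=kd_1$, obtain $\hat r$ by applying SKETCH to $A$.
4. Otherwise, let $\Pi$ project onto the row space of a coarse estimate of $A$. Apply SKETCH to $A\Pi$ and REFINE to $A(I-\Pi)$. From their outputs $\hat r_1,\hat r_2$, set $\hat r=(\hat r_1^2+\hat r_2^2)^{1/2}$.
5. Return $\hat\chi=\Psi(\hat r,\hat g)$, and declare the system flexible if $\hat\chi\le0$.

### 4.3. Theoretical Results

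**Theorem 1.** *Let Assumptions 1–3 hold, let $0<\eta\le R$ and $\delta\in(0,1)$, and put $L=\ln(8d_1q/\delta)$. Algorithm 1 achieves $|\hat\chi-\chi|<\eta$ with probability at least $1-\delta$, using at most*

$$C(\Phi+d_2^2)L^2R^2/\eta^2$$

*queries. No bound on the coefficients is needed.*

Our main result is that no algorithm avoids the factor $\Phi$, whatever the recourse set.

**Theorem 2.** *Let Assumptions 1–3 hold. There is $\eta_0>0$, depending on $B,\mathcal Z,d_1,q$, such that*

$$T^\star(\eta)\ge c\,\Phi R^2/\eta^2\qquad\text{for all }0<\eta\le\eta_0.$$

*The constant $c>0$ is absolute.*

If $d_2\le\min\{d_1,q\}$, then $k\ge d_2$ and so $\Phi\ge d_2^2$. The two theorems then combine.

**Corollary 1.** *If in addition $d_2\le\min\{d_1,q\}$, then for all sufficiently small $\eta$,*

$$c\,\Phi\ \le\ \eta^2T^\star(\eta)/R^2\ \le\ C\,\Phi\ln^2(2d_1q).$$

The proof of Theorem 2 has three ideas. First, any recourse set can couple about $k$ groups of constraints, so that a bad $\theta$ must stress almost all groups at once. Second, the groups can be chosen so that such a $\theta$ spells a word of a binary code. Third, further constraints make flexibility depend on whether an unknown vector correlates with some codeword, and this correlation cannot be detected from low-order moments.

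## 5. Case Studies

We evaluate Corollary 1 for $q\ge d_1\ge d_2$. In this range $\Phi=d_1\min\{H,d_1\}$.

### 5.1. Example 1: Continuous Controls

For convex $\mathcal Z$ we have $\Phi\asymp d_1(d_2+1)$. With a fixed number of controls, the cost is nearly linear in $d_1$, whereas the guarantee of [4] is at least quadratic.

### 5.2. Example 2: On/Off Controls

For $\mathcal Z=[0,1]^a\times\{0,1\}^b$ we have $H=(a+1)2^b$, as in [12]. The upper bound follows from Helly's theorem on each slice. For the lower bound, take a minimal system of size $a+1$ on each slice. Subtract from its functions a large multiple of the Hamming distance to that slice, which is affine on $\mathcal Z$. The union of these systems is minimal. Hence

$$\Phi=d_1\min\{(a+1)2^b,\ d_1\}.$$

With $b=\lceil\log_2d_1\rceil$ switches, every algorithm needs order $d_1^2R^2/\eta^2$ simulations.

### 5.3. Example 3: One Nonlinear Control

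Suppose each constraint is linear in $\theta$ plus a quadratic polynomial in one control $u\in[0,1]$. This is our model with $\mathcal Z=\{(u,u^2):u\in[0,1]\}$. A constraint can exclude any open interval, and $[0,1]$ has minimal covers by arbitrarily many open intervals. Thus $H=\infty$ and $\Phi=d_1^2$. If the same control enters linearly, then $\Phi=2d_1$.

## 6. Conclusions

For affine constraints, ellipsoidal uncertainty, small margins and $d_2\le\min\{d_1,q\}$, the cost of the flexibility test is determined up to logarithms by $d_1$, $q$ and the Helly number of the recourse set. Ignoring logarithms, quadratic dependence on $d_1$ is necessary exactly when $H$ and $q$ are both at least of order $d_1$. Box uncertainty, constraints nonlinear in $\theta$, and matching bounds for larger $d_2$ are not covered. We have not optimized the absolute constants.

## 7. Proofs

We write $d=d_1$ and rescale so that $R=1$.

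### 7.1. Proof of Lemma 1

*Proof.* Let $\psi(\theta)=\min_z\max_jf_j(\theta,z)$, and define $\psi_S$ likewise using only $j\in S$. If $t<\psi(\theta)$, the system $\{f_j(\theta,\cdot)-t\}$ is infeasible. It therefore has an infeasible subsystem of size at most $k'$. Hence $\psi=\max_{|S|=k'}\psi_S$.

By the minimax theorem,

$$\max_{\theta\in\Theta}\min_{j\in S}\big((A\theta)_j-y_j\big)=\min_\lambda\big(r_A(\lambda)-\lambda^\top y\big),$$

where $\lambda$ ranges over probability vectors on $S$. So $y\in\mathcal Y_S(r_A)$ exactly when $y\le(A\theta)_S$ for some $\theta\in\Theta$. The objective in $\Psi$ is nondecreasing in $y$, which gives $\chi=\Psi(r_A,g)$.

Subtracting $e_1$ from every coordinate maps each of $\mathcal Y_S(r_A)$ and $\mathcal Y_S(\hat r)$ into the other. It changes the objective by $e_1$. Replacing $g$ by $\hat g$ changes the objective by at most $e_2$. □

### 7.2. Proof of Theorem 1

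Here $\eta\le1$. It suffices to obtain error $O(\eta)$ and then divide $\eta$ by a constant. We use $O(L)$ concentration events. Suitable constants give each a failure probability at most $e^{-CL}$, so that all hold together with probability at least $1-\delta$. We argue on this event. Outside it, the algorithm stops when its budget is exhausted.

To *measure $Av$ at level $s$*, fix $z$ and query each of $\pm v/\|v\|$ a total of $\lceil\|v\|^2/s^2\rceil$ times. The rescaled difference of the averages equals $Av$ plus independent $s$-sub-Gaussian errors. To *estimate $A$ at level $s$*, do this for every coordinate vector. A subscript on a matrix denotes a row.

**Lemma 2** (SKETCH). *If $A$ has $n\le d$ columns, then $O(knL^2/\eta^2)$ queries estimate $r_A$ on $\Delta_k$ with uniform error $O(\eta)$.*

*Proof.* Put $K=kL$ and $r=r_A(\lambda)$. For each $s=2^i\eta$ with $0\le i\le\lceil\log_2\sqrt n\rceil$, draw $m=\lceil Ks^2/\eta^2\rceil$ uniform vectors $\xi_l\in\{\pm1\}^n$. Measure each $A\xi_l$ twice at level $s$, obtaining $Y_l$ and $Y_l'$. This costs $4m\lceil n/s^2\rceil=O(Kn/\eta^2)$ queries. Define the quadratic form

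$$Q_s(\mu)=\frac1m\sum_l(\mu^\top Y_l)(\mu^\top Y_l').$$

Its mean is $\|A^\top\mu\|^2$. If $\|A^\top\mu\|^2+s^2\|\mu\|^2=1$, both factors in each term are 1-sub-Gaussian. Apply (F1) with $u=CK$ on $1/4$-nets for this Euclidean norm, one in each of the at most $q^k$ coordinate subspaces of dimension $k$. This gives

$$|Q_s(\lambda)-r^2|\le C(\eta/s)(r^2+s^2)\qquad\text{for all }\lambda\in\Delta_k.\tag{3}$$

Next take independent estimates $A+E$ and $A+E'$ at level $\eta/\sqrt K$, at cost $O(Kn/\eta^2)$. Put $Q_\infty(\lambda)=\lambda^\top(A+E)(A+E')^\top\lambda$. By (F3) and a union bound, each row of $E$ or $E'$ has a projection of norm $O(\eta)$ on the span of any $k$ rows of $A$. By (F1), every entry of $EE'^\top$ is $O(\eta^2\sqrt n)$. Therefore

$$|Q_\infty(\lambda)-r^2|\le C\eta(r+\eta\sqrt n)\qquad\text{for all }\lambda\in\Delta_k.\tag{4}$$

Let $\hat r(\lambda)$ be any $r\ge0$ that satisfies (4) and all the inequalities (3). Consider two solutions $r\le r'$. If $r'\le\eta$, they differ by at most $\eta$. If $\eta<r'\le\eta\sqrt n$, use (3) with $r'\le s<2r'$. If $r'>\eta\sqrt n$, use (4). In the last two cases $r'^2-r^2=O(\eta r')$, so $r'-r=O(\eta)$. There are $O(L)$ scales, which gives the query count. □

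**Lemma 3** (REFINE). *Let $q\le d$ and $m=\lceil\sqrt q\rceil$. If all rows of $A$ have norm $O(\eta\sqrt{d/m})$, then $O(d\sqrt qL^2/\eta^2)$ queries estimate $r_A$ on $\Delta_q$ with uniform error $O(\eta)$.*

*Proof.* Suppose we have an estimate $\hat r$ with uniform error at most $e$, where $e\ge\eta$. We reduce the error to $C\sqrt{\eta e}$.

Partition $\Delta_q$ according to the vector $(\lfloor m\lambda_j\rfloor)_j$. There are at most $(q+1)^m$ cells. Two points of a cell differ by at most $1/m$ in $\ell_\infty$ and 2 in $\ell_1$, hence by at most $\sqrt{2/m}$ in $\ell_2$. In each cell choose a point $\alpha$ at which $\hat r$ is within $e$ of its infimum on the cell. Every $\lambda$ in that cell satisfies $r_A(\alpha)\le r_A(\lambda)+3e$.

Take a fresh estimate $\hat A=A+E$ at level $\eta/\sqrt{mL}$. Its rows have norm $O(\eta\sqrt{d/m})$ by (F3). Measure $A$ along each row of $\hat A$ at level $\eta^2/\sqrt L$. This yields a matrix $G=A\hat A^\top+F$, where all entries of $F$ are $O(\eta^2)$. Both steps cost $O(d\sqrt qL/\eta^2)$ queries.

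For $\lambda$ in the cell of $\alpha$, define $Q(\lambda)=\lambda^\top G(\lambda-\alpha)+\alpha^\top G\lambda$. Since $AA^\top$ is symmetric,

$$Q(\lambda)-r_A(\lambda)^2=\langle A^\top\lambda,E^\top(\lambda-\alpha)\rangle+\langle A^\top\alpha,E^\top\lambda\rangle+O(\eta^2).$$

By (F3), the restriction of $E$ to the row space of $A$ has norm $O(\eta\sqrt{q/m})$. As $\|\lambda-\alpha\|\le\sqrt{2/m}$, the first term is $O(\eta\,r_A(\lambda))$. The second is at most $\max_j|\langle A^\top\alpha,E_j\rangle|$ in absolute value. The points $\alpha$ were chosen before $E$, so a union bound over cells and rows makes this $O(\eta\,r_A(\alpha))$. Thus

$$|Q(\lambda)-r_A(\lambda)^2|\le C\eta\,(r_A(\lambda)+e).$$

The estimate $\sqrt{\max\{Q(\lambda),0\}}$ has error $O(\eta)$ if $r_A(\lambda)\ge e$, and $O(\sqrt{\eta e})$ otherwise.

Start from $\hat r=0$ and $e=O(\eta\sqrt d)$. Each round halves $\ln(e/(C^2\eta))$, so $O(L)$ rounds suffice. □

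*Proof.* [Theorem 1] For Line 1, query each point $z$ of the Kiefer–Wolfowitz design $\lceil n\pi(z)\rceil$ times. By (F3), the least-squares error of each $g_j$ is $O(\sqrt{d_2+L})$ in the norm of the design matrix. Its uniform error on $\mathcal Z$ is therefore $O(\sqrt{(d_2+1)(d_2+L)/n})$. So $O((d_2+1)^2L/\eta^2)$ queries suffice.

For Line 2, estimate $A$ at level $\eta/\sqrt{dL}$. Every row then has error $O(\eta)$. The cost is $O(d^2L/\eta^2)$, and $\Phi=d^2$ in this case.

In Lines 3 and 4 we have $k=k'$. Line 3 is Lemma 2. In Line 4 we have $q<d$. Take the coarse estimate $A+E$ at level $\eta/\sqrt{mL}$, with $m=\lceil\sqrt q\rceil$. Then $A(I-\Pi)=-E(I-\Pi)$ satisfies the hypothesis of Lemma 3. Lemma 2 applies to $A\Pi$ with $n\le q$, using an orthonormal basis of the range of $\Pi$. Both matrices can be measured by projecting the query direction first. The total cost is $O((d\sqrt q+kq)L^2/\eta^2)$, and Pythagoras' theorem gives error $O(\eta)$ for $\hat r$.

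Lemma 1 completes the proof. □

### 7.3. Proof of Theorem 2

#### 7.3.1. Coupling constraints through the recourse

**Lemma 4.** *For every positive integer $n\le H$, there is a minimal system of size between $n$ and $4n$.*

*Proof.* By Section 3.1 we may assume $n>d_2+1$. Take a minimal system $\{g_i\}$ of size at least $n$. For a closed box $Q$, let $N(Q)$ be the least number of the open sets $\{g_i>0\}$ that cover $\mathcal Z\cap Q$.

A box containing $\mathcal Z$ has $N(Q)\ge n$. Repeatedly bisect the longest side and keep the half with larger $N$. Each step reduces $N$ by at most a factor 2. By Lebesgue's number lemma, eventually $N\le1$. Some box therefore has $n\le N(Q)<2n$.

The functions of an optimal cover for this box, together with the $2d_2$ functions defining the box, form an infeasible system. Every infeasible subsystem contains all the functions of the cover. A minimal subsystem thus has size between $n$ and $2n+2d_2\le4n$. □

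The next lemma is where the shape of $\mathcal Z$ disappears. Its proof maximizes a weighted product, as in Nash's bargaining solution [17].

**Lemma 5.** *Suppose there is a minimal system of size $m$. For every probability vector $w\in\mathbb R^m$ and all $\Lambda,\zeta>0$, there are affine functions $g_1,\dots,g_m$ such that*

$$\min_iy_i\ \le\ \min_{z\in\mathcal Z}\max_i\,(y_i+g_i(z))\ \le\ \sum_iw_iy_i+\zeta\qquad\text{for all }y\in[-\Lambda,\Lambda]^m.\tag{5}$$

*Proof.* By perturbing $w$ and reducing $\zeta$, we may assume all $w_i>0$. Let $\{\tilde g_i\}$ be the minimal system. Choose $z_i\in\mathcal Z$ with $\tilde g_l(z_i)\le0$ for all $l\ne i$. Define the closed set

$$\mathcal U=\{s\in[0,\infty)^m:\ \text{every }z\in\mathcal Z\text{ has }\tilde g_i(z)\ge s_i\text{ for some }i\}.$$

By compactness $\min_z\max_i\tilde g_i(z)>0$, so $\mathcal U$ contains a vector with positive entries. Testing at $z_i$ shows that any such vector has $s_i\le\tilde g_i(z_i)$. Hence $\prod_is_i^{w_i}$ attains its maximum on $\mathcal U$ at a vector $s^*$ with positive entries.

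Set $g_i=(\tilde g_i/s_i^*-1)/u$ for a small $u>0$. Every $z$ has some $g_i(z)\ge0$, which proves the first inequality.

For the second, put $\bar y=\sum_iw_iy_i$ and $s_i=s_i^*(1+u(\bar y+\zeta-y_i))$. If $u$ is small in terms of $\Lambda$ and $\zeta$, then $s$ is positive and

$$\sum_iw_i\ln(s_i/s_i^*)\ge u\zeta-u^2(2\Lambda+\zeta)^2>0.$$

So $s\notin\mathcal U$. Some $z$ therefore has $\tilde g_i(z)<s_i$ for all $i$, which says that $y_i+g_i(z)<\bar y+\zeta$ for all $i$. □

#### 7.3.2. Encoding a code in the constraints

Let $D$ be a positive integer, $P=5000D$ and $N=400P$. Take four disjoint tables of $P$ cells. Assign to each $i\in\{1,\dots,N\}$ one cell $e_l(i)$ in each table $l$. For $\tau\in\{\pm1\}^{4P}$, define the codeword $\sigma(\tau)$ by

$$\sigma_i(\tau)=\prod_{l=1}^4\tau_{e_l(i)}.$$

This is a standard source of limited independence; compare [18].

**Lemma 6.** *The cells can be assigned so that, for uniform $\tau$, any $2D$ coordinates of $\sigma(\tau)$ are independent uniform signs.*

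*Proof.* Assign the cells independently and uniformly. A product of $s\ge1$ distinct coordinates has mean zero unless it uses every cell an even number of times. This requires $s$ to be even. Counting pairings in each table bounds its probability by $(s/P)^{2s}$. The probability that it happens for some set of size at most $2D$ is at most

$$\sum_{s=2}^{2D}(eN/s)^s(s/P)^{2s}=\sum_{s=2}^{2D}(400es/P)^s\le\sum_{s\ge2}2^{-s}<1.\qquad\square$$

Fix such an assignment, and let $n_e$ be the number of indices that use cell $e$. Let $1\le M\le N$ and $p=M(1+4P+N)\le2NM$. Divide $\phi\in\mathbb R^p$ into $M$ blocks $(\gamma^b,\alpha^b,\beta^b)\in\mathbb R\times\mathbb R^{4P}\times\mathbb R^N$. Given $x^1,\dots,x^M\in\mathbb R^N$, define linear forms for $1\le i\le N$, $1\le b\le M$ and $\omega\in\{\pm1\}^4$ by

$$\ell_{i,b,\omega}(\phi)=\gamma^b+\sum_{l=1}^4\omega_l\sqrt{\frac N{4n_{e_l(i)}}}\ \alpha^b_{e_l(i)}+\omega_1\omega_2\omega_3\omega_4\sqrt N\,\beta_i^b,\qquad \ell_{0,b}(\phi)=\frac{\langle x^b,\beta^b\rangle}{\sqrt N}.\tag{6}$$

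For $0\le i\le N$, let $y_i(\phi)$ be the maximum of the forms with first index $i$. Put $\nu=1/340$.

**Lemma 7.** *Suppose $\|x^b\|^2\le4N$ for all $b$.*

*(a) If $\langle x^b,\sigma(\tau)\rangle\ge0.7N$ for some $b,\tau$, then some $\phi$ of norm $\sqrt3$ has $y_0(\phi)\ge0.7$ and $y_i(\phi)\ge3$ for all $i\ge1$.*

*(b) If $\langle x^b,\sigma(\tau)\rangle\le0.2N$ for all $b,\tau$, then every $\phi$ of norm at most $\sqrt3$ satisfies*

$$\frac1N\sum_{i=1}^Ny_i(\phi)+\nu y_0(\phi)\le3+0.3\nu.$$

*Proof.* For (a), take $\gamma^b=1$, $\alpha_e^b=\tau_e\sqrt{n_e/(4N)}$ and $\beta^b=\sigma(\tau)/\sqrt N$, with all other blocks zero. For index $i$, use $\omega_l=\tau_{e_l(i)}$.

For (b), choose a maximizing pair $(b_i,\omega^i)$ for each $i\ge1$. Let $v=(v_\gamma,v_\alpha,v_\beta)$ be the average of the corresponding coefficient vectors. Then $\|v_\beta\|=1$.

The entries of $v_\gamma$ are the frequencies of the blocks. So $\|v_\gamma\|\le1$, and at least $N\|v_\gamma\|^2$ indices choose the same block $b^*$.

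Each index that uses cell $e$ assigns it a block and a sign. Let $m_e$ be the count of the most frequent such pair, and let $\tau_e$ be its sign. The sums of the signs at $e$, taken block by block, have absolute values at most $m_e$. These absolute values add up to at most $n_e$. Therefore

$$\|v_\alpha\|^2\le\sum_{e:\,n_e>0}\frac{m_en_e}{4Nn_e}=\frac1{4N}\sum_em_e\le1.$$

It follows that at most $4N(1-\|v_\alpha\|^2)$ indices disagree with $\tau$ in some cell.

Put $\Delta=2-\|v_\gamma\|^2-\|v_\alpha\|^2$. All but $4\Delta N$ indices choose $b^*$ and agree with $\tau$. Thus $v_\beta$ is within $4\sqrt\Delta$ of the vector $\sigma(\tau)/\sqrt N$ placed in block $b^*$.

Let $v_0$ be the coefficient vector of a form attaining $y_0(\phi)$. Then $\|v_0\|\le2$ and $\langle v,v_0\rangle\le0.2+8\sqrt\Delta$. Hence

$$\|v+\nu v_0\|^2\le3-\Delta+0.4\nu+16\nu\sqrt\Delta+4\nu^2\le3+0.4\nu+68\nu^2=3+0.6\nu.$$

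The left side of (b) equals $\langle v+\nu v_0,\phi\rangle$, which is at most $\sqrt{9+1.8\nu}\le3+0.3\nu$. □

#### 7.3.3. Limits of adaptive measurements

We use two laws for $x=s+s'\in\mathbb R^N$, where $s'\sim\mathcal N(0,I)$ is independent of $s$. Under the *null law* $\mathbb P_0$, we take $s\sim\mathcal N(0,I)$. Under the *planted law* $\mathbb P_1$, we take $s_i=|G_i|\sigma_i(\tau)$, with $G\sim\mathcal N(0,I)$ and an independent uniform $\tau$.

By Lemma 6, the two laws of $s$ have equal moments up to degree $2D$. The law of $\|s\|$ is also the same. Moment matching is a classical route to lower bounds [19, 20], and it is applied to adaptive linear measurements in [9]. Here the coordinates are dependent and the matched degree is proportional to the dimension.

**Lemma 8.** *Let $D$ exceed a sufficiently large absolute constant. Suppose a procedure adaptively chooses $u_1,\dots,u_n\in\mathbb R^N$ and observes $Y_t=\langle u_t,x\rangle+\mathcal N(0,1)$. If it accepts with probability at least $0.65$ under $\mathbb P_0$ and at most $0.35$ under $\mathbb P_1$, then $\mathbb E_0\sum_t\|u_t\|^2\ge cN$.*

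*Proof.* Put $V=\sum_tu_tu_t^\top$ and $a=\sum_tY_tu_t$. As a function of $x$, the likelihood of a transcript is proportional to $\exp(\langle a,x\rangle-x^\top Vx/2)$. Integrating out $s'$ gives a function of $s$ proportional to

$$J(s)=\exp(\langle h,s\rangle-s^\top Ss/2),\qquad h=(I+V)^{-1}a,\quad S=V(I+V)^{-1}.$$

The likelihood ratio of the transcript is $\mathbb E_1J(s)/\mathbb E_0J(s)$, with $h$ and $S$ held fixed. Call the transcript *good* if $\operatorname{tr}V$ and $\|h\|^2$ are both at most $c_0D$. The constant $c_0\le1/400$ is chosen below.

Fix a good transcript. We have $J(s)=\mathbb E_\xi e^w$, where $w=\langle h,s\rangle+\mathrm i\langle\xi,s\rangle$ and $\xi\sim\mathcal N(0,S)$. By (F5), under either law of $s$,

$$\big(\mathbb Ee^{2|\langle h,s\rangle|}\big)^{1/2}\le\Gamma:=\exp(\|h\|\sqrt N+\|h\|^2).$$

First suppose $\|\xi\|\le\sqrt D/20$. The Taylor polynomial of $e^w$ of degree $D-1$ has the same mean under both laws. The remainder is at most $|w|^De^{|\langle h,s\rangle|}/D!$. Moment matching also gives

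$$(\mathbb E|w|^{2D})^{1/(2D)}\le\sqrt{2D}\,(\|h\|+\|\xi\|)\le\sqrt2D/10.$$

By Cauchy–Schwarz and $D!\ge(D/e)^D$, we obtain $|\mathbb E_1e^w-\mathbb E_0e^w|\le2\Gamma\,2^{-D}$.

For other $\xi$, this difference is at most $2\Gamma$. Since $0\preceq S\preceq I$, we have $\mathbb Ee^{\|\xi\|^2/4}\le e^{\operatorname{tr}S/2}$. Those $\xi$ therefore have probability at most $e^{-D/1600+c_0D/2}$.

Jensen's inequality gives $\mathbb E_0J\ge e^{-c_0D/2}$. Combining these bounds,

$$\left|\frac{\mathbb E_1J}{\mathbb E_0J}-1\right|\le4\exp\left[\left(\sqrt{c_0N/D}+2c_0-\frac1{1600}\right)D\right].$$

The ratio $N/D$ is constant. For small $c_0$ and large $D$, the right side is at most $0.1$. Thus $0.35\ge0.9\,\mathbb P_0(\text{accept and good})$, which implies $\mathbb P_0(\text{not good})\ge1/4$.

Under $\mathbb P_0$, the posterior of $x$ has covariance $(V+I/2)^{-1}$ and mean $\mu=(V+I/2)^{-1}a$. We have $\|h\|\le\|\mu\|$. The law of total variance gives

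$$\mathbb E_0\|\mu\|^2=\mathbb E_0\operatorname{tr}\big(2I-(V+I/2)^{-1}\big)\le4\,\mathbb E_0\operatorname{tr}V.$$

By Markov's inequality, $1/4\le5\,\mathbb E_0\operatorname{tr}V/(c_0D)$. □

We will place the construction in a random subspace. The next lemma limits how well queries can be aimed at it. The proof uses the method of mixtures [21].

**Lemma 9.** *Let $U$ be as in (F4), and let $W$ be a known matrix with $\|W\|\le\rho$. Suppose a procedure adaptively chooses $\theta_1,\dots,\theta_n\in\Theta$ and observes $WU^\top\theta_t+\mathcal N(0,I)$. Then*

$$\mathbb E\sum_t\|U^\top\theta_t\|^2\le Cn\min\left\{1,\ \frac pd+\frac{n\rho^2}{d^2}\right\}.$$

*Proof.* The first bound follows from (F4). For the second, we may give the procedure $\rho U^\top\theta_t+\mathcal N(0,I_p)$. It can simulate its original observation by multiplying by $W/\rho$ and adding Gaussian noise.

Put $X=\sqrt d\,U$. Given the history before observation $t$, the columns of $X$ are independent Gaussians with common covariance

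$$\Sigma=\Big(I+\frac{\rho^2}d\sum_{t'<t}\theta_{t'}\theta_{t'}^\top\Big)^{-1}.$$

Let $\bar X$ be the conditional mean and let $Q=I-\Sigma$. Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le n\rho^2/d$.

For a fixed unit vector $y\in\mathbb R^p$ and fixed $\xi\in\mathbb R^d$, the tower property gives $\mathbb E\exp(\langle\xi,\bar Xy\rangle-\xi^\top Q\xi/2)=1$. Averaging over $\xi\sim\mathcal N(0,I)$ yields

$$\mathbb E\Big[\det(I+Q)^{-1/2}\exp\big(\tfrac12(\bar Xy)^\top(I+Q)^{-1}\bar Xy\big)\Big]=1.$$

Hence $\mathbb Ee^{\|\bar Xy\|^2/4}\le e^{n\rho^2/(2d)}$. A $1/2$-net and Jensen's inequality give $\mathbb E\|\bar X\|^2\le16p\ln5+8n\rho^2/d$. Finally, $\mathbb E\|X^\top\theta_t\|^2\le p+\mathbb E\|\bar X\|^2$. Divide by $d$ and sum over $t$. □

#### 7.3.4. The hard instances

*Proof.* [Theorem 2] Fix a successful algorithm with budget $n$. We pad every instance to $q$ constraints with the constant $-\eta$. This preserves both $\chi\le-\eta$ and $\chi\ge\eta$.

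*Bounded $k$.* Compare the flexible instance $f_1=-\eta$ with the inflexible instances $f_1=-\eta+2\eta\theta_i$, for $1\le i\le d$. Since queries satisfy $\|\theta\|\le1$, the Kullback–Leibler divergences from the first transcript law to the others sum to at most $2\eta^2n$. By Pinsker's inequality each is at least $2/9$. So $n\ge d/(9\eta^2)$. As $\Phi\le kd$, we may now assume that $k$ exceeds any given absolute constant.

*Parameters.* Put $\bar q=\min\{q,k^2,d\}\ge k$. Let $N$ be the largest multiple of $2\cdot10^6$ not exceeding $10^{-9}k$; this determines $D$ and $P$. Let $M=\min\{N,\lfloor\bar q/k\rfloor\}$. Then

$$N\asymp k,\qquad NM\asymp\bar q,\qquad NM\le10^{-9}\bar q.$$

By Lemma 4 there is a minimal system of size $m$ with $N+1\le m\le4(N+1)$. Index it by $0,\dots,m-1$. Apply Lemma 5 with $\zeta=10^{-4}$, $\Lambda=4\sqrt N+3$ and

$$w_0=\frac\nu{1+\nu},\qquad w_i=\frac1{N(1+\nu)}\ \ (1\le i\le N),\qquad w_i=0\ \ (i>N).$$

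*Constraints.* Draw $U$ as in (F4). Put $\kappa=\eta/(2\zeta)$, $o_0=0.7$, and $o_i=3$ for $1\le i\le N$. For each form $\ell$ in (6) with first index $i$, include the constraint

$$\kappa\big(\ell(\sqrt3\,U^\top\theta)-o_i+5\zeta+g_i(z)\big).\tag{7}$$

For each $i>N$, include $\kappa(5\zeta+g_i(z))$. There are at most $25NM\le q$ constraints.

In the *null model*, the vectors $x^b$ are independent with the null law. In *model $b$*, the vector $x^b$ has the planted law instead. In all models they are independent of $U$.

*Margins.* For large $k$, the following statements hold together with probability at least $0.99$ in each model.

- All singular values of $U$ lie in $[1-\zeta,1+\zeta]$, by (F4).
- Every $\|x^b\|^2\le4N$. Under both laws $\|x^b\|^2/2$ is chi-squared with $N$ degrees of freedom, and $M\le N$.
- In model $b$, the hypothesis of Lemma 7(a) holds, because $\mathbb E|G_i|=\sqrt{2/\pi}>0.7$.
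- In the null model, the hypothesis of Lemma 7(b) holds. Its failure probability is at most $M2^{4P}e^{-N/100}=M(2/e)^{4P}$.

Work on this event. For $i\le N$ write $Y_i=y_i(\sqrt3U^\top\theta)-o_i$, and put $Y_i=0$ for $i>N$. All these values lie in $[-\Lambda,\Lambda]$. Before padding,

$$\min_z\max_jf_j(\theta,z)=\kappa\Big(5\zeta+\min_z\max_i(Y_i+g_i(z))\Big).$$

The image of $\Theta$ under $\sqrt3U^\top$ lies between the balls of radii $\sqrt3(1\pm\zeta)$. In model $b$, Lemma 7(a) gives a $\theta$ with all $Y_i\ge-3\zeta$. The first inequality in (5) then gives $\chi\ge2\zeta\kappa=\eta$.

In the null model, Lemma 7(b) and homogeneity give, for every $\theta$,

$$\sum_iw_iY_i\le\frac{(1+\zeta)(3+0.3\nu)-3-0.7\nu}{1+\nu}\le3\zeta-\frac{0.4}{341}\le-8\zeta.$$

The second inequality in (5) gives $\chi\le-2\zeta\kappa=-\eta$.

On the same event, the coefficient norm is at most $\eta$ times a number depending only on $\mathcal Z,d,q$. Choose $\eta_0$ so that it is at most $B$. The algorithm must then declare flexibility with probability at least $0.65$ in the null model, and at most $0.35$ in every model $b$.

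*Counting queries.* Let $\mathcal E=\mathbb E\sum_t\|U^\top\theta_t\|^2$ in the null model. Fix $b$, and regard $U$ and the other vectors $x^{b'}$ as internal randomness. Only the constraint built from $\ell_{0,b}$ depends on $x^b$. After known terms are subtracted, it returns $\langle u_t,x^b\rangle+\mathcal N(0,1)$. Here $u_t$ is $\kappa\sqrt{3/N}$ times the $\beta^b$-part of $U^\top\theta_t$. Applying Lemma 8 and summing over $b$ gives

$$\mathcal E\ge cN^2M/\eta^2.\tag{8}$$

For an upper bound on $\mathcal E$, consider the matrix of the forms $\ell_{i,b,\omega}$. Its columns are orthogonal, because the functions $1,\omega_1,\dots,\omega_4,\omega_1\omega_2\omega_3\omega_4$ are orthogonal on $\{\pm1\}^4$. Their squared norms are at most $16N$. The forms $\ell_{0,b}$ add at most $\sum_b\|x^b\|^2/N$ to the squared operator norm, and this has mean $2M\le2N$.

So the $\theta$-dependent part of (7) is $WU^\top\theta$, where $W$ is independent of $U$ and $\mathbb E\|W\|^2\le54\kappa^2N$. Apply Lemma 9 conditionally on $x^1,\dots,x^M$ and take expectations:

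$$\mathcal E\le Cn\min\left\{1,\ \frac{NM}d+\frac{n\eta^2N}{d^2}\right\}.\tag{9}$$

The first bound in (9), together with (8), gives $n\ge cN^2M/\eta^2$. The second gives

$$n\ge c\min\{dN,\ d\sqrt{NM}\}/\eta^2=c\,d\sqrt{NM}/\eta^2,$$

since $M\le N$. Therefore $n\ge c(k\bar q+d\sqrt{\bar q})/\eta^2$. If $\bar q=q$, the bracket equals $kq+d\sqrt q$. If $\bar q=k^2$ or $\bar q=d$, it is at least $kd$. In every case it is at least $\Phi$. □
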